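# Calibrated Low-Precision Random Fourier Features: Spectral Kernel Approximation Below the $1/\Delta^2$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits must be stored per data point to obtain a $(\Delta_1,\Delta_2)$-spectral approximation of a regularized kernel matrix, when each point is encoded without seeing the others. At accuracy $\Delta$, the guarantee of Zhang, May, Dao and Ré for low-precision random Fourier features (LP-RFFs) uses about $n/(\lambda\Delta^2)$ features. Random projections reduce this to $s_\lambda/\Delta^2$, where $s_\lambda$ is the statistical dimension. We propose *calibrated LP-RFFs*, which use a few extra bits to estimate the inner product in which the features should be compared. For every continuous shift-invariant kernel they need only $O(s_{\lambda\Delta_1\Delta_2}+1)$ features. For decaying spectra this improves the dependence on $\Delta$ polynomially or exponentially. We prove that no oblivious feature map with the standard inner product has such a guarantee, even in infinite precision. We also prove that, for $\Delta_1=\Delta_2$ and $\lambda\Delta_1^2\ge1$, our total bit count is optimal up to a constant among all oblivious encoders and all decoders.

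## 1 INTRODUCTION

Random Fourier features (RFFs) turn a kernel machine into a linear model (Rahimi and Recht, 2007), and on large datasets these features take up much of the training memory. Zhang et al. (2019) proposed rounding each feature stochastically to $b$ bits. They judged an approximation $\tilde K$ of the $n\times n$ kernel matrix $K$ by the condition

$$(1-\Delta_1)(K+\lambda I)\preceq \tilde K+\lambda I\preceq(1+\Delta_2)(K+\lambda I),\tag{1}$$

which controls the risk of ridge regression.

Let $\delta_b^2=2/(2^b-1)^2$. Their main result (Theorem 2) assumes $\|K\|\ge\lambda\ge\delta_b^2$ and $\Delta_2\ge\delta_b^2/\lambda$. It gives (1) with probability $1-\rho$ once the number of features satisfies

$$m\gtrsim\frac n\lambda\max\Big\{\frac1{\Delta_1^2},\frac1{(\Delta_2-\delta_b^2/\lambda)^2}\Big\}\log\frac a\rho,\qquad a=8\operatorname{tr}\big((K+\lambda I)^{-1}(K+\delta_b^2I)\big).\tag{2}$$

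The factor $n/\lambda$ can be reduced by known methods. Write $s_\tau=\operatorname{tr}(K(K+\tau I)^{-1})$. Applying a random projection to the RFFs leaves $O(s_\lambda/\Delta^2)$ real-valued features when $\Delta_1=\Delta_2=\Delta$ (Cohen et al., 2016; Erdélyi et al., 2020). To our knowledge, this is the best dimension-free bound for oblivious methods. The factor $\Delta^{-2}$ remains even when $K$ has constant rank.

In this paper we remove that factor. A small set of features already spans a good column space for $K$, and the remaining features only serve to average out errors inside that space. We estimate those errors directly, from sign bits that probe different directions at different data points, and correct them with one $m\times m$ matrix. The resulting requirement is

$$m\gtrsim s_\eta+4^{-b}\,\frac n\eta+\log\frac1\rho,\qquad \eta:=\lambda\Delta_1\Delta_2,$$

with no restriction on $\lambda$ and no floor on $\Delta_2$. The total storage per point, including the sign bits, is never more than a constant times the storage in (2).

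**Table 1:** Number of features sufficient for (1) with $\Delta_1=\Delta_2=\Delta$, up to constants, at constant failure probability. Here $\gamma>1$. If $\lambda\Delta^2\ge1$, the last row needs $O(\log n)$ bits per feature, including calibration.

| Method | Any $K$ | $\lambda_j(K)\lesssim nj^{-\gamma}$ | $\lambda_j(K)\lesssim ne^{-j}$ |
|---|---|---|---|
| LP-RFFs | $\frac{n}{\lambda\Delta^2}\log a$ | $\frac{n}{\lambda\Delta^2}\log a$ | $\frac{n}{\lambda\Delta^2}\log a$ |
| Projected RFFs (real-valued) | $s_\lambda/\Delta^2$ | $(n/\lambda)^{1/\gamma}\Delta^{-2}$ | $\Delta^{-2}\log\frac n\lambda$ |
| Calibrated LP-RFFs (this paper) | $s_{\lambda\Delta^2}$ | $(n/\lambda)^{1/\gamma}\Delta^{-2/\gamma}$ | $\log\frac n{\lambda\Delta^2}$ |

Section 2 sets up the memory model and shows that standard inner products must pay $\Delta^{-2}$. Section 3 gives the condition for (1) that underlies our method. Section 4 contains the method and the main theorem, and Section 5 the matching lower bounds. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the appendices.

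## 2 THE COST OF STANDARD INNER PRODUCTS

We first make precise what is being counted, and then identify the obstacle shared by existing oblivious methods.

Throughout, $k$ is a continuous shift-invariant positive definite kernel on $\mathbb R^d$ with $k(x,x)=1$. The Gaussian kernel is $e^{-\|x-y\|^2/2}$. We take $0<\Delta_1\le\Delta_2\le1$; any other positive pair can be decreased to such a pair. The letters $c,C$ denote positive absolute constants.

### 2.1 Memory Model

**Definition 1.** An *oblivious scheme* draws data-independent randomness $\omega$ and stores the $i$-th point as a word $c_i(x_i,\omega)$ of a prefix-free binary code. A decoder computes a symmetric matrix $\tilde K$ from $\omega$ and the $n$ words. The *cost* of the scheme is $\frac1n\sum_i\sup_x\mathbb E|c_i(x,\omega)|$ bits.

LP-RFFs form an oblivious scheme of cost $mb$. The randomness $\omega$, which contains the frequencies, is not counted.

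### 2.2 A Barrier for Feature Maps

Call a method *plain* if $\tilde K_{ii'}=\langle\psi_i(x_i,\omega),\psi_{i'}(x_{i'},\omega)\rangle$ for some maps $\psi_i$ into $\mathbb R^m$. The maps may be nonlinear and have unlimited precision.

**Proposition 1.** *Let $k$ be Gaussian, $\lambda\ge1$, and $\Delta_1=\Delta_2=\Delta\le1/18$. Let $r$ be a positive integer with $4r\lceil\lambda\rceil\le n$, and let $d\ge r/\Delta^2$. If a plain method achieves (1) with probability at least $2/3$ on every dataset with $\operatorname{rank}K\le4r+1$, then $m\ge cr/\Delta^2$.*

The proof is in Appendix D.1. Thus no choice of frequencies or rounding rule removes $\Delta^{-2}$. The way features are compared has to change.

## 3 A REFINED CONDITION FOR SPECTRAL APPROXIMATION

We split (1) into two tasks: finding a subspace outside which $K$ is small, and estimating $K$ on that subspace.

**Proposition 2.** *Let $P$ be an orthogonal projector and $\hat K$ a symmetric matrix. Suppose that*

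$$v^TKv\le\tfrac{\eta}{16}\|v\|^2\quad\text{for all }v\in\ker P,\tag{3}$$

$$|u^T(\hat K-K)u|\le\tfrac{\Delta_2}{10}\,u^T(K+\lambda I)u\quad\text{for all }u\in\operatorname{range}P.\tag{4}$$

*Put $\theta=\Delta_2/4$. Then $\tilde K=P\big((1+\theta)\hat K+\theta\lambda I\big)P$ is positive semidefinite and satisfies (1).*

The proof is in Appendix B.

**Remark.** Condition (3) follows from a *constant-factor* spectral approximation at a regularization level of order $\eta$. Only (4) requires high accuracy. It concerns one small matrix, so all $n$ points can share the cost of describing it.

## 4 CALIBRATED LOW-PRECISION RANDOM FOURIER FEATURES

Our encoder has one part for each task. Rounded features supply the subspace in (3), and sign bits supply the estimate in (4).

### 4.1 Method Details

The parameters are positive integers $m,N,q$ and a precision $b\ge0$. Put $M=\lceil m/\Delta_2^2\rceil$. Let $z(x)\in\mathbb R^N$ be a vector of ordinary RFFs. Let $\Omega\in\mathbb R^{N\times m}$ and $\Gamma\in\mathbb R^{N\times M}$ have i.i.d. $\mathcal N(0,1/m)$ and $\mathcal N(0,1/M)$ entries, respectively. All random draws are independent.

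**Features.** Compute $y_i=\Omega^Tz(x_i)$. Round each coordinate, independently and without bias, to one of its two neighbors in $h\mathbb Z$, where $h=2^{-b}\sqrt{2/m}$. Call the result $\tilde y_i$. A coordinate $hJ$ is stored as a sign, the $b$ lowest bits of $|J|$, and $\lfloor|J|/2^b\rfloor$ in unary.

**Calibration bits.** Compute $g_i=\Gamma^Tz(x_i)$, and store $\nu_i=\lfloor\|g_i\|\rfloor+1$ in unary. For $l=1,\dots,2q$, draw $\gamma_{il}\sim\mathcal N(0,I_M)$ and $\xi_{il}\sim\mathcal N(0,1)$, and store

$$\beta_{il}=\operatorname{sign}\Big(\langle\gamma_{il},g_i\rangle+\xi_{il}\sqrt{\nu_i^2-\|g_i\|^2}\Big).$$

The vectors $\gamma_{il}$ are part of $\omega$ and differ from point to point.

**Decoding.** Let $\hat G_1\in\mathbb R^{n\times M}$ have rows $\sqrt{\pi/2}\,\frac{\nu_i}q\sum_{l\le q}\beta_{il}\gamma_{il}$. Define $\hat G_2$ in the same way from the other $q$ bits. Let $\tilde Y\in\mathbb R^{n\times m}$ have rows $\tilde y_i$, and let $\tilde Y^+$ be its pseudoinverse. With $\theta=\Delta_2/4$, set

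$$\hat K=\tfrac12\big(\hat G_1\hat G_2^T+\hat G_2\hat G_1^T\big),\qquad A=\tilde Y^+\big((1+\theta)\hat K+\theta\lambda I\big)(\tilde Y^+)^T.$$

The *calibrated LP-RFF approximation* is $\tilde K=\tilde YA\tilde Y^T$. The decoder never sees a raw data point or evaluates the kernel.

### 4.2 Theoretical Results

Our main theorem holds at every precision and every regularization level.

**Theorem 3.** *Let $\lambda>0$, $\eta=\lambda\Delta_1\Delta_2$, and $e^{-n}\le\rho\le1/2$. Suppose that*

$$m\ge C\Big(s_\eta+4^{-b}\frac n\eta+\log\frac1\rho\Big),\qquad q\ge\frac{Cm}{\lambda\Delta_2^2},\qquad N\ge C\frac n\eta\log\frac n\rho.$$

*Then, with probability at least $1-\rho$, the matrix $A$ is positive semidefinite and $\tilde K=\tilde YA\tilde Y^T$ satisfies (1). The scheme is oblivious and has cost at most $m(b+3)+2q+3$.*

We prove this in Appendix C. Taking $m=O(s)$, $b=\lceil\frac12\log_2(1+\frac n{\eta s})\rceil$ and the smallest allowed $q$ gives the following bound.

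**Corollary 3.1.** *Given any $s\ge s_\eta+\log(1/\rho)$, calibrated LP-RFFs achieve (1) with probability at least $1-\rho$, using $O(s)$ features and a cost of*

$$O\Big(s\log\Big(2+\frac n{\eta s}\Big)+\frac s{\lambda\Delta_2^2}\Big)\ \text{bits}.\tag{5}$$

**Comparison with LP-RFFs.** Since $\operatorname{tr}K=n$, Jensen's inequality gives $s_\eta\le n/(1+\eta)$. So even without knowledge of the spectrum, (5) is $O(n/\eta+(1+1/\eta)\log(1/\rho))$. For constant $\rho$ and $\lambda\le n$, this is $O(n/(\lambda\Delta_1\Delta_2))$ bits. Compared with (2), it removes the factors $b$ and $\log a$, and replaces $\Delta_1^2$ by $\Delta_1\Delta_2$.

The bound (2) is below $n$ only if $\lambda\Delta_1^2\gtrsim1$. In that whole regime, calibration costs $O(1)$ bits per feature.

**Comparison with real-valued features.** We always have $s_{\lambda\Delta^2}\le s_\lambda/\Delta^2$, and Table 1 shows how large the gap can be. When $\lambda\Delta^2\ge1$, the datasets of Proposition 1 cost us $O(r\log(n/r))$ bits per point. For example, take $r=1$, $\lambda=\sqrt n$ and $\Delta=n^{-1/4}$. Every plain method needs $\Omega(\sqrt n)$ real numbers per point, while calibrated LP-RFFs need $O(\log n)$ bits.

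### 4.3 Implementation Considerations

The matrix $A$ depends on the data only through $\tilde Y^T\tilde Y$, $\tilde Y^T\hat G_1$ and $\tilde Y^T\hat G_2$. One pass over the stored words accumulates these in $O(mM)$ numbers, after which only the $m^2$ entries of $A$ are kept. Training is ordinary ridge regression on $A^{1/2}\tilde y_i$, so the risk bound of Zhang et al. (2019, Proposition 1) applies with rank at most $m$. The fitted model is linear in $\tilde y_i$.

Our savings are in the number of features and the bits stored per point. Encoding takes $O(N(d+M)+qM)$ operations per point and uses more shared randomness than LP-RFFs do. We have not optimized these costs or the constants.

## 5 LOWER BOUNDS

We now show that both terms of (5) are necessary. The decoder in this section may process all words jointly with unlimited computation.

**Theorem 4.** *Let $k$ be Gaussian, $1\le\lambda\le n$, $\Delta_1\le1/2$, $s\ge C$, $n\ge C(1+\eta s)$, and $d\ge s\log_2n$. Suppose an oblivious scheme achieves (1) with probability at least $2/3$ on every dataset with*

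$$\textstyle\sum_{j\ge3}\lambda_j(K)\le\eta s.\tag{6}$$

*Assume that either (i) $\Delta_1=\Delta_2$, or (ii) the output always has rank at most $\eta s$. Then the cost is at least $c\,s\log\frac n{1+\eta s}$.*

Under (6), we have $s_\tau\le2+s\eta/\tau$ for every $\tau$. Hence $s_\eta$ in Corollary 3.1 cannot be replaced by $s_\tau$ for any $\tau\gg\eta$. Case (ii) covers our own method once $\eta$ exceeds a constant, so the product $\Delta_1\Delta_2$ is the right parameter for low-rank outputs.

**Proposition 5.** *With the parameters of Proposition 1, any oblivious scheme that achieves (1) with probability at least $2/3$ whenever $\operatorname{rank}K\le4r+1$ has cost at least $cr/(\lambda\Delta^2)$.*

**Corollary 5.1.** *Let $k$ be Gaussian in sufficiently high dimension, $1\le\lambda\le n$, $\Delta_1=\Delta_2=\Delta\le1/18$, and $s\ge C$. Suppose that $s\le cn/\lambda$, or that $\eta\ge1$ and $s\le cn/\eta$. Then the least cost of achieving (1) with probability $2/3$ on every dataset with $s_{\lambda\Delta^2}\le s$ is*

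$$\Theta\Big(s\log\frac n{\lambda\Delta^2s}+\frac s{\lambda\Delta^2}\Big).$$

The proofs are in Appendix D.

## 6 RELATED WORK

**Quantized Random Features.** Zhang et al. (2019) built on the spectral analysis of Avron et al. (2017). Li and Li (2021) studied Lloyd–Max quantizers and error measures that allow $\tilde K$ to be rescaled, as Proposition 2 also does. Zhang et al. (2021) proved a spectral bound for Sigma-Delta quantization with an adjustable floor on $\Delta_2$. These methods are plain, so Proposition 1 applies to them.

**Low-Rank Kernel Approximation.** Ahle et al. (2020) and Erdélyi et al. (2020) construct fast oblivious embeddings whose dimension scales as $s_\lambda/\Delta^2$. Projecting RFFs is taken from this line of work, and Lemma 7 is essentially known. For linear sketches, the analogue of Proposition 1 is due to Nelson and Nguyễn (2014). Quadrature features can converge faster in $\Delta$, at a price exponential in $d$ (Cloninger et al., 2026). Leverage-score Nyström attains rank $O(s_{\lambda\Delta_1}\log s_{\lambda\Delta_1})$ (Musco and Musco, 2017), but it inspects the dataset before encoding.

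**Sketching.** Finding a range and then fitting a small core matrix is standard in randomized linear algebra (Clarkson and Woodruff, 2009; Halko et al., 2011). There the second step mixes different rows of the input, which an oblivious encoder cannot do. Our replacement combines three known devices:

- a separate projection for each point (Azizyan et al., 2018);
- linear estimation from Gaussian signs (Plan and Vershynin, 2013);
- double sampling (H. Zhang et al., 2017).

The use of several scales in Theorem 4 follows the augmented indexing method (e.g., Kane et al., 2010).

## 7 CONCLUSION

Calibration lowers the number of low-precision features needed for (1) to the statistical dimension at level $\lambda\Delta_1\Delta_2$, which plain oblivious feature maps cannot match. In the range of Corollary 5.1, the resulting bit count is optimal. Our lower bounds use high-dimensional inputs, and we leave open the optimal cost in fixed dimension. It would also be useful to replace the dense Gaussian matrices by structured ones and to test the method empirically.

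## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
- M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. IEEE Trans. Inf. Theory, 2018.
- K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.
- A. Cloninger, Q. T. Le Gia, H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553, 2026.
- M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.
- T. Erdélyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.
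- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA, 2010.
- X. Li, P. Li. Quantization algorithms for random Fourier features. arXiv:2102.13079, 2021.
- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.
- C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.
- J. Nelson, H. Nguyễn. Lower bounds for oblivious subspace embeddings. ICALP, 2014.
- Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. IEEE Trans. Inf. Theory, 2013.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- J. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.
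- H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu, C. Zhang. ZipML: training linear models with end-to-end low precision, and a little bit of deep learning. ICML, 2017.
- J. Zhang, A. May, T. Dao, C. Ré. Low-precision random Fourier features for memory-constrained kernel approximation. AISTATS, 2019.
- J. Zhang, H. Kannan, A. Cloninger, R. Saab. Sigma-Delta and distributed noise-shaping quantization methods for random Fourier features. arXiv:2106.02614, 2021.

## A NOTATION AND BACKGROUND

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. Entropies are in bits, and $H_2$ is the binary entropy function.

The RFF vector has coordinates $z_l(x)=\sqrt{2/N}\cos(w_l^Tx+a_l)$. The $w_l$ are drawn from the spectral measure of $k$ and the $a_l$ uniformly from $[0,2\pi]$, all independently. Let $Z\in\mathbb R^{n\times N}$ have rows $z(x_i)$. Its columns are i.i.d., $\mathbb EZZ^T=K$, and $\|z(x)\|^2\le2$. Put $Y=Z\Omega$ and $G=Z\Gamma$.

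We use two published inequalities.

**Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $X_l$ be independent centered symmetric $n\times n$ matrices with $\|X_l\|\le R$ and $\|\sum_l\mathbb EX_l^2\|\le v$. Then

$$\mathbb P\Big[\big\|\textstyle\sum_lX_l\big\|\ge u\Big]\le2n\exp\Big(-\dfrac{u^2/2}{v+Ru/3}\Big).$$

**Matrix deviation** (Liaw et al., 2016, Theorem 1.4). Let $\Xi\in\mathbb R^{N\times\ell}$ have i.i.d. $\mathcal N(0,1/\ell)$ entries, and let $\mathcal T\subset\mathbb R^N$ be bounded. With probability at least $1-e^{-t}$,

$$\sup_{v\in\mathcal T}\big|\|\Xi^Tv\|-\|v\|\big|\le\frac C{\sqrt\ell}\Big(w(\mathcal T)+\sqrt t\,\sup_{v\in\mathcal T}\|v\|\Big),$$

where $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$ for $g\sim\mathcal N(0,I_N)$.

A random vector $w$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle w,v\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

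**Lemma 6.** *Let $W$ have independent rows, the $i$-th being $\sigma_i$-subgaussian, and let $\Sigma=\operatorname{diag}(\sigma_i)$. For fixed matrices $T,V$ with $k_1$ and $k_2$ columns, with probability at least $1-e^{-t}$,*

$$\|T^TWV\|\le5\|\Sigma T\|\,\|V\|\sqrt{k_1+k_2+t}.$$

*Proof.* For unit vectors $u,v$, the variable $u^TT^TWVv$ is $\|\Sigma T\|\|V\|$-subgaussian. The norm is at most twice the maximum of this variable over $\frac14$-nets of the two spheres, which have sizes at most $9^{k_1}$ and $9^{k_2}$. Apply a union bound and use $2\sqrt{2\ln9}<5$. ∎

## B PROOF OF THE REFINED CONDITION

*Proof of Proposition 2.* Write $\alpha=u+v$ with $u=P\alpha$. Put

$$p^2=u^T(K+\lambda I)u,\qquad r^2=\lambda\|v\|^2,\qquad \gamma=\tfrac14\sqrt{\Delta_1\Delta_2},$$

with $p,r\ge0$. By (3), $v^TKv\le\gamma^2r^2$, so Cauchy–Schwarz gives $|u^TKv|\le\gamma pr$. Therefore $Q=\alpha^T(K+\lambda I)\alpha$ satisfies

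$$p^2+r^2-2\gamma pr\le Q\le p^2+(1+\gamma^2)r^2+2\gamma pr.$$

The corresponding quantity for $\tilde K$ is $\tilde Q=(1+\theta)u^T(\hat K+\lambda I)u+r^2$. By (4) and $\Delta_2\le1$,

$$(1+\Delta_2/8)p^2+r^2\le\tilde Q\le(1+3\Delta_2/8)p^2+r^2.$$

In particular $\tilde Q\ge\lambda\|\alpha\|^2$, so $\tilde K\succeq0$.

For the left inequality of (1), use $2\gamma pr\le\frac{\Delta_2}8p^2+\frac{\Delta_1}2r^2$ and $\gamma^2\le\Delta_1/16$. These give $Q\le(1+\Delta_1)\tilde Q$, and hence $(1-\Delta_1)Q\le\tilde Q$.

For the right inequality, $\gamma\le\Delta_2/4$ gives

$$(1+\Delta_2)Q\ge(1+\Delta_2)(1-\Delta_2/4)(p^2+r^2)\ge(1+\Delta_2/2)(p^2+r^2)\ge\tilde Q.\qquad∎$$

## C THEORETICAL GUARANTEES FOR CALIBRATED LP-RFFs

We first analyze projected RFFs before rounding. We then verify (3) and (4), and finally count bits.

### C.1 Projected Features

**Lemma 7.** *Let $\tau>0$, $0<\epsilon\le1$ and $t\ge1$. Let $F=Z\Xi$, where $\Xi\in\mathbb R^{N\times\ell}$ is independent of $Z$ and has i.i.d. $\mathcal N(0,1/\ell)$ entries. Suppose that $N\ge C\epsilon^{-2}(n/\tau)(t+\log2n)$ and $\ell\ge C\epsilon^{-2}(s_\tau+t)$. Then, with probability at least $1-3e^{-t}$,*

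$$-\epsilon(K+\tau I)\preceq FF^T-K\preceq\epsilon(K+\tau I).$$

*Proof.* Let $B=(K+\tau I)^{-1/2}$. The columns $u_l$ of $BZ$ are independent and satisfy $\|u_l\|^2\le R:=2n/(\tau N)\le1$. Also $\sum_l\mathbb Eu_lu_l^T=BKB\preceq I$, and this matrix has trace $s_\tau$.

The matrices $u_lu_l^T-\mathbb Eu_lu_l^T$ have norm at most $R$ and total variance at most $R$. By matrix Bernstein,

$$\|B(ZZ^T-K)B\|\le\epsilon/2\tag{7}$$

except with probability $2ne^{-\epsilon^2/(10R)}\le e^{-t}$.

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp\|BZ\|_F^2\le e^{2s_\tau}$. Thus $\|BZ\|_F^2\le2s_\tau+t$ except with probability $e^{-t}$.

Fix $Z$ satisfying both bounds, and let $\mathcal T=\{Z^TB\alpha:\|\alpha\|\le1\}$. This set has radius at most $\sqrt2$, and $w(\mathcal T)\le\|BZ\|_F$. By matrix deviation, $|\|\Xi^Tv\|-\|v\||\le\epsilon/8$ on $\mathcal T$ except with probability $e^{-t}$. On that event,

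$$\|B(FF^T-ZZ^T)B\|\le\tfrac\epsilon8\big(2\sqrt2+\tfrac18\big)\le\epsilon/2.$$

Adding (7) completes the proof. ∎

In the rest of this appendix we assume the hypotheses of Theorem 3, with $C$ sufficiently large. Let $P=\tilde Y\tilde Y^+$ and $t=\log(11/\rho)$. Then $t\le4n$, $t\le m$, and $4e^{-m/2}\le e^{-t}$.

### C.2 The Range of the Rounded Features

**Lemma 8.** *Condition (3) holds with probability at least $1-4e^{-t}$.*

*Proof.* Apply Lemma 7 to $Y$ with $\tau=\eta/32$ and $\epsilon=1/2$, noting that $s_\tau\le32s_\eta$. This gives

$$K\preceq2YY^T+\tfrac\eta{32}I.$$

Condition on $Y$, and let $E=\tilde Y-Y$. The entries of $E$ are independent, centered, and confined to intervals of length $h$. By Hoeffding's lemma, its rows are $h/2$-subgaussian. Let the columns of $V$ be an orthonormal basis of the row space of $Y$; there are at most $n$ of them. Lemma 6 with $T=I$ gives $\|EV\|\le\frac52h\sqrt{6n}$ except with probability $e^{-t}$.

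Let $v\in\ker P$ be a unit vector. Then $\tilde Y^Tv=0$, so $Y^Tv=-E^Tv$. This vector lies in the span of $V$, and hence $\|Y^Tv\|=\|V^TE^Tv\|\le\|EV\|$. It follows that

$$v^TKv\le75h^2n+\frac\eta{32}=150\cdot4^{-b}\frac nm+\frac\eta{32}\le\frac\eta{16}.\qquad∎$$

### C.3 The Calibration Bits

Write $W_1=\hat G_1-G$ and $W_2=\hat G_2-G$.

**Lemma 9.** *Given $G$ and $\tilde Y$, all rows of $W_1$ and $W_2$ are independent. The $i$-th row of each is $\sigma_i$-subgaussian, with $\sigma_i=\nu_i\sqrt{\pi/(2q)}$.*

*Proof.* Different rows use different pairs $(\gamma_{il},\xi_{il})$, which gives independence.

Consider the unit vector $u=\nu_i^{-1}\big(g_i,\sqrt{\nu_i^2-\|g_i\|^2}\big)$ and the standard Gaussian vector $\gamma=(\gamma_{il},\xi_{il})$. Then $\beta_{il}\gamma=|\langle\gamma,u\rangle|u+\gamma'$, where $\gamma'$ is standard Gaussian on $u^\perp$ and independent of $|\langle\gamma,u\rangle|$.

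The variable $|\langle\gamma,u\rangle|$ has mean $\sqrt{2/\pi}$. It is a 1-Lipschitz function of a Gaussian, so it is 1-subgaussian after centering. Therefore $\beta_{il}\gamma-\sqrt{2/\pi}\,u$ is 1-subgaussian. Drop the last coordinate, multiply by $\nu_i\sqrt{\pi/2}$, and average $q$ independent copies. ∎

**Lemma 10.** *Condition (4) holds with probability at least $1-7e^{-t}$.*

*Proof.* If $P=0$ there is nothing to prove. Otherwise, let the columns of $U$ be an orthonormal basis of $\operatorname{range}P$; there are at most $m$ of them. Put $T=U(U^T(K+\lambda I)U)^{-1/2}$. Then $T^T(K+\lambda I)T=I$, and (4) says that $\|T^T(\hat K-K)T\|\le\Delta_2/10$.

*Step 1: the error of $G$.* Apply Lemma 7 to $G$ with $\tau=\lambda$ and $\epsilon=\Delta_2/20$. Its hypotheses hold because $s_\lambda\le s_\eta$ and $\lambda\Delta_2^2\ge\eta$. Except with probability $3e^{-t}$,

$$\|T^T(GG^T-K)T\|\le\Delta_2/20,\qquad\|G^TT\|\le\sqrt2.\tag{8}$$

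*Step 2: the scales $\nu_i$.* Condition on $Z$ and $\tilde Y$. This fixes $U$ and leaves the law of $\Gamma$ unchanged. Each $g_i$ is then a centered Gaussian vector with covariance at most $(2/M)I_M$. By Gaussian concentration, for $x\ge0$,

$$\mathbb P[\|g_i\|>3+x]\le e^{-M(1+x/\sqrt2)^2/2}\le e^{-M/2}e^{-Mx^2/4}.$$

So $\zeta_i=(\|g_i\|-3)_+$ satisfies $\mathbb E\zeta_i^2\le(4/M)e^{-M/2}$. Since $\|U\|_F^2\le m\le M$, Markov's inequality gives $\|\operatorname{diag}(\zeta)U\|_F\le1$ except with probability $4e^{-m/2}\le e^{-t}$.

On this event, $\nu_i\le4+\zeta_i$ implies $\|\operatorname{diag}(\nu)U\|\le5$. With $\Sigma=\operatorname{diag}(\sigma_i)$, we obtain

$$\|\Sigma T\|\le7/\sqrt{q\lambda}.$$

*Step 3: the error of the signs.* Condition also on $G$, and put $\delta=70\sqrt{m/(q\lambda)}$. The hypothesis on $q$ gives $\delta\le\Delta_2/80$. Note that $2m+t\le4m$ and $m+M+t\le4m/\Delta_2^2$. Two applications of Lemma 6 to $W_1$ give

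$$\|T^TW_1G^TT\|\le\sqrt2\,\delta,\qquad\|T^TW_1\|\le\delta/\Delta_2\le1/80.$$

In particular, $\|\hat G_1^TT\|\le\sqrt2+1/80$. Now condition on $W_1$, and apply Lemma 6 to $W_2$ with $V=\hat G_1^TT$:

$$\|T^TW_2\hat G_1^TT\|\le(\sqrt2+1/80)\,\delta.$$

These three bounds fail with total probability at most $3e^{-t}$.

Since $\hat G_1\hat G_2^T-GG^T=W_1G^T+\hat G_1W_2^T$, symmetrizing yields $\|T^T(\hat K-GG^T)T\|\le3\delta\le\Delta_2/20$. Combine this with (8). ∎

*Proof of Theorem 3.* By Lemmas 8 and 10, conditions (3) and (4) both hold with probability at least $1-11e^{-t}=1-\rho$. We have

$$\tilde YA\tilde Y^T=P\big((1+\theta)\hat K+\theta\lambda I\big)P,$$

so Proposition 2 gives (1) and $\tilde K\succeq0$. Because $\tilde Y^+P=\tilde Y^+$, we also have $A=\tilde Y^+\tilde K(\tilde Y^+)^T\succeq0$.

A feature coordinate $hJ$ takes $b+2+\lfloor|J|/2^b\rfloor$ bits. Rounding is unbiased and never crosses zero, so $h\,\mathbb E|J|=\mathbb E|Y_{ij}|\le\sqrt{2/m}=2^bh$. Its expected length is therefore at most $b+3$. The signs take $2q$ bits, and the scale takes $\mathbb E\nu_i\le1+\sqrt2<3$ bits in expectation. ∎

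## D PROOFS OF THE LOWER BOUNDS

We include all private coins in $\omega$, which can only help the decoder. We use the fact that the expected length of a prefix-free word is at least its entropy given $\omega$.

### D.1 Low-Rank Datasets

*Proof of Propositions 1 and 5.* Let $p=\lfloor r/(300\Delta^2)\rfloor$, so that $r\le p\le d$. Draw $\sigma_1,\dots,\sigma_r\in\{\pm1\}^p$ and $j_1,\dots,j_r\in[p]$ uniformly and independently. Fix any $4r$ disjoint groups of $\lceil\lambda\rceil$ indices. Place one group at each of the unit vectors $\pm\sigma_a/\sqrt p$ and $\pm e_{j_a}$, and place the other points at the origin. Then $\operatorname{rank}K\le4r+1$.

Let $\alpha_a\in\mathbb R^n$ be the averaging vector of the group at $\sigma_a/\sqrt p$ minus that of the group at $-\sigma_a/\sqrt p$. Define $\beta_a$ in the same way from $\pm e_{j_a}$. For any two of these vectors, built from unit vectors $x$ and $x'$, the bilinear form of $K$ equals $\frac4e\sinh\langle x,x'\rangle$. In particular, $\alpha_a^TK\beta_{a'}$ has sign $\sigma_a(j_{a'})$ and magnitude greater than $p^{-1/2}$.

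Let $M_\alpha$ and $M_\beta$ be the Gram matrices of the two families with respect to $K+\lambda I$. We have $\lambda\|\alpha_a\|^2=\lambda\|\beta_a\|^2\le2$, and $\frac4e|\sinh u|\le2|u|$ for $|u|\le1$. So the diagonal entries are at most 4, and the off-diagonal entries have mean square at most $4/p$. Hence both $\mathbb E\|M_\alpha\|_F^2$ and $\mathbb E\|M_\beta\|_F^2$ are at most $20r$.

Let $F_{aa'}=\alpha_a^T(\tilde K-K)\beta_{a'}$. When (1) holds, $F=M_\alpha^{1/2}XM_\beta^{1/2}$ with $\|X\|\le\Delta$, and so

$$\|F\|_F^2=\operatorname{tr}(X^TM_\alpha XM_\beta)\le\Delta^2\|M_\alpha\|_F\|M_\beta\|_F.$$

Guess $\sigma_a(j_{a'})$ by the sign of $\alpha_a^T\tilde K\beta_{a'}$, treating zero as negative. At most $p\|F\|_F^2$ guesses are wrong. The error probability, averaged over $(a,a')$, is therefore at most

$$\frac13+\frac{20p\Delta^2}r\le\frac25.\tag{9}$$

*Plain methods.* Fix $a,a'$ and $\omega$ for which the error probability is at most $2/5$. The guess has the form $\operatorname{sign}\langle u(\sigma_a),v(j_{a'})\rangle$ with $u,v\in\mathbb R^m$. The vector of guesses over $j\in[p]$ has expected inner product at least $p/5$ with $\sigma_a$.

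If $m\le p$, Sauer's lemma shows that this vector takes at most $(ep/m)^m$ values. The maximal inequality for Rademacher sums then gives $p/5\le\sqrt{2pm\ln(ep/m)}$. This forces $m\ge cp$ and proves Proposition 1.

*Arbitrary decoders.* Let $c^{(a)}$ collect the words of the two groups at $\pm\sigma_a/\sqrt p$. Let $\varepsilon_{aa'j}$ be the error probability of guess $(a,a')$ given $j_{a'}=j$. Under this conditioning, the guess depends on $\sigma_a$ only through $c^{(a)}$. Independence of the coordinates of $\sigma_a$ and Fano's inequality give

$$H(c^{(a)}\mid\omega)\ge\sum_jI(\sigma_a(j);c^{(a)}\mid\omega)\ge\sum_j\big(1-H_2(\varepsilon_{aa'j})\big).$$

Average over $a'$, sum over $a$, and use (9) and the concavity of $H_2$. The $2r\lceil\lambda\rceil$ indices involved have total cost at least $rp(1-H_2(2/5))$. These indices were arbitrary, so the average cost is at least $cp/\lceil\lambda\rceil$. This proves Proposition 5. ∎

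### D.2 Datasets With a Small Spectral Tail

The next lemma shows that a nearby low-dimensional subspace reveals much of a sign vector.

**Lemma 11.** *If $\mathcal V\subset\mathbb R^\ell$ is a subspace of dimension at most $\ell/20$, then at most $2^{\ell/2}$ vectors of $\{\pm1\}^\ell$ lie within distance $\sqrt\ell/10$ of $\mathcal V$.*

*Proof.* The ball of radius $\sqrt\ell$ in $\mathcal V$ has a $(\sqrt\ell/10)$-net of size at most $21^{\ell/20}$. Each vector in question is within $\sqrt\ell/5$ of a net point. It therefore differs from the sign pattern of that point in at most $\ell/25$ coordinates. The count is at most $21^{\ell/20}\,2^{H_2(1/25)\ell}\le2^{0.47\ell}$. ∎

*Proof of Theorem 4.* Let $C_0=2\cdot10^4$, and set

$$p=\Big\lfloor\frac s{2C_0}\Big\rfloor,\quad n_0=\lceil10(\eta s+3)\rceil,\quad L=\Big\lfloor\log_2\frac n{2n_0}\Big\rfloor,\quad n_l=2^ln_0,\quad\epsilon_l^2=\frac{C_0\eta}{n_l}.$$

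For $\sigma=(\sigma^1,\dots,\sigma^L)$ with blocks $\sigma^l\in\{\pm1\}^p$, define

$$x(\sigma)=(\epsilon_1\sigma^1,\dots,\epsilon_L\sigma^L)\in\mathbb R^{pL}\subset\mathbb R^d.$$

For uniform $\sigma$, put

$$I_{i,l}=I\big(\sigma^l;\,c_i(x(\sigma),\omega)\mid\omega,\sigma^1,\dots,\sigma^{l-1}\big).$$

By the chain rule, $\sum_lI_{i,l}\le\sup_x\mathbb E|c_i(x,\omega)|$. We will prove that

$$\sum_{i\in S}I_{i,l}\ge\frac{pn_l}4\qquad\text{for every }l\in[L]\text{ and every }S\subset[n]\text{ with }|S|=n_l.\tag{10}$$

Averaging (10) over $S$ and summing over $l$ shows that the cost is at least $pL/4$, which is the claimed bound.

*Step 1: the datasets.* Fix $l$, $S$, and $j\in[p]$. Draw a common uniform prefix $\pi=(\sigma^1,\dots,\sigma^{l-1})$. For each $i\in S$, draw independent uniform blocks $\sigma_i^l,\dots,\sigma_i^L$, and set $x_i=x(\pi,\sigma_i^l,\dots,\sigma_i^L)$.

Let $x_0$ agree with these points in the first $l-1$ blocks and vanish elsewhere. Place every point outside $S$ at $y=x_0+e_{l,j}$, where $e_{l,j}$ is the $j$-th coordinate vector of block $l$.

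All points of $S$ have the same squared distance $w^2\le2p\epsilon_l^2\le\eta s/n_l\le1$ from $x_0$. In the kernel's feature space, each has squared distance $1-e^{-w^2}\le w^2$ from the line spanned by the feature vector of $x_0$. Hence

$$\textstyle\sum_{a\ge2}\lambda_a(K_{SS})\le\eta s.\tag{11}$$

Adding the feature vector of $y$ to this line shows that (6) holds.

Let $\beta$ be the averaging vector of $S^c$. Since $|S^c|\ge n/2$ and $\lambda\le n$, we have $\beta^T(K+\lambda I)\beta\le3$. Let $\chi_j=(\sigma_i^l(j))_{i\in S}$. From $\|x_i-y\|^2=1+w^2-2\epsilon_l\sigma_i^l(j)$ we get

$$(K\beta)_S=\kappa\big(\cosh(\epsilon_l)\mathbf 1+\sinh(\epsilon_l)\chi_j\big),\qquad\kappa=e^{-(1+w^2)/2}\ge1/e.\tag{12}$$

*Step 2: a subspace near $\chi_j$.* We define from $\tilde K$ a subspace $\mathcal V\subset\mathbb R^S$ containing $\mathbf 1$. Let $\alpha$ be the component of $(K\beta)_S$ orthogonal to $\mathcal V$, extended by zeros. Then $\alpha^TK\beta=\|\alpha\|^2$ and $\alpha^T\beta=0$. We claim that (1) implies

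$$\dim\mathcal V\le\eta s+3\le n_l/20,\qquad\|\alpha\|^2\le24\eta.\tag{13}$$

In case (i), let $\mathcal V$ be spanned by $\mathbf 1$, by $(\tilde K\beta)_S$, and by the eigenvectors of $\tilde K_{SS}$ with eigenvalue above $2\lambda$. By (1), $\tilde K_{SS}\preceq\frac32K_{SS}+\frac\lambda2I$. So (11) bounds the number of these eigenvectors by $1+\eta s/\lambda\le1+\eta s$.

We have $\alpha^T\tilde K\beta=0$ and $\alpha^T\tilde K\alpha\le2\lambda\|\alpha\|^2$. The latter and (1) give $\alpha^T(K+\lambda I)\alpha\le6\lambda\|\alpha\|^2$. Therefore

$$\|\alpha\|^2=\alpha^T(K-\tilde K)\beta\le\Delta_1\sqrt{6\lambda}\,\|\alpha\|\sqrt3,$$

so $\|\alpha\|^2\le18\eta$.

In case (ii), let $\mathcal V$ be spanned by $\mathbf 1$ and the restrictions to $S$ of the columns of $\tilde K$. Then $\dim\mathcal V\le\eta s+1$ and $\tilde K\alpha=0$. By (1), the matrix $D=\tilde K+\lambda I-(1-\Delta_1)(K+\lambda I)$ satisfies $0\preceq D\preceq2\Delta_2(K+\lambda I)$. Cauchy–Schwarz for $D$ gives

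$$(1-\Delta_1)^2\|\alpha\|^4=(\alpha^TD\beta)^2\le(\alpha^TD\alpha)(\beta^TD\beta)\le\Delta_1\lambda\|\alpha\|^2\cdot6\Delta_2.$$

Since $\Delta_1\le1/2$, this proves (13).

In both cases, (12) and (13) give

$$\operatorname{dist}(\chi_j,\mathcal V)^2\le24e^2\eta/\epsilon_l^2\le n_l/100.$$

*Step 3: counting information.* Write $c_S=(c_i)_{i\in S}$. The words outside $S$ are functions of $(\omega,\pi,j)$, so for each fixed $j$ the triple $(\omega,\pi,c_S)$ determines $\mathcal V$. By Lemma 11, it determines a list of at most $2^{n_l/2}$ vectors that contains $\chi_j$ with probability at least $2/3$. (Take the list to be empty if $\dim\mathcal V>n_l/20$.) Since $n_l\ge60$,

$$H(\chi_j\mid\omega,\pi,c_S)\le1+\tfrac23\cdot\tfrac{n_l}2+\tfrac13n_l\le\tfrac34n_l.$$

The triple does not depend on $j$. Moreover, $\chi_1,\dots,\chi_p$ are uniform and independent given $(\omega,\pi)$. Subadditivity of entropy gives

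$$I\big((\sigma_i^l)_{i\in S};\,c_S\mid\omega,\pi\big)\ge pn_l/4.$$

Given $(\omega,\pi)$, the pairs $(\sigma_i^l,c_i)$ are independent across $i\in S$. The left side therefore equals $\sum_{i\in S}I_{i,l}$, which proves (10). ∎

*Proof of Corollary 5.1.* The upper bound is Corollary 3.1 with $\rho=1/3$.

Datasets satisfying (6) with $s-2$ in place of $s$ have $s_\eta\le s$. So Theorem 4 gives the lower bound $c\,s\log\frac n{1+\eta s}$, which suffices when $\eta\ge1$.

Otherwise $s\le cn/\lambda$, and Proposition 5 with $r=\lfloor(s-1)/4\rfloor$ gives the further lower bound $cs/\eta$. The two bounds together give the claim, because

$$\log\frac n{\eta s}\le\log\frac n{1+\eta s}+\frac1\eta.\qquad∎$$
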